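# On the Shapley Value as Compensation for Lost Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Papadimitriou and Raghavan proposed that people who contribute private information to a transaction be compensated according to the core or the Shapley value of a coalitional game. We ask whether this compensation is enough: does each person's share cover the privacy she loses, including what leaks through the payments to everybody else? We measure her loss on the instance at hand, by concentrated differential privacy, and price it at $c$ per unit.

In every game with marginal contributions in $[0,L]$, Shapley payments with mean-zero noise of variance $cL$ leak no more about anyone than her own share pays for. No smaller variance works for all such games. The reason is a sharp inequality: the squared changes that a player causes in the Shapley values of all the others sum to at most $2L$ times her own value.

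We also account for the outcome of the transaction. In a marketing survey of $n$ consumers, covering their losses from the core costs a constant fraction of the welfare. With the Shapley value, for fixed $c$ and a sufficiently large logarithmic number of products, the cost is polylogarithmic for single votes. Up to logarithmic factors, it is exactly $n^{2/5}$ for approval votes and $n^{1/2}$ for graded votes.

## 1 Introduction

There are two natural ways to decide what a person is owed for her data. One looks at the good the data does, and the other at the harm she suffers by parting with it.

The first was formalized by Kleinberg, Papadimitriou and Raghavan [12]. They held that disclosure should be conditional on fair compensation, and they took fairness from coalitional game theory. Their examples include a vendor's marketing survey and a system for pooling recommendations. The Shapley value has since become a standard way to value data [7]. The second approach grew out of differential privacy. Ghosh and Roth [8] and Li et al. [14] pay a person according to how much a published result depends on her.

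A person deciding whether to take part needs to compare the two numbers, and there is reason to fear the result. Fair shares can be tiny: in the survey of [12], those who vote against a clear majority receive almost nothing. Moreover, compensation is itself a disclosure. Every share depends on every record, so a person's arrival can leave a trace in all the other payments. A uniform privacy guarantee does not settle the matter, since a fixed positive loss exceeds a small enough share.

We show that the Shapley value passes this test, and that the core fails it. Our main result concerns the payments in any game with marginal contributions between $0$ and $L$. A person's total squared effect on the shares of the others is at most $2L$ times her own share. If privacy loss, in the sense defined below, costs $c$ per unit, then noise of variance $cL$ makes everyone's share cover her loss. This holds for any number of participants, and the variance is optimal, constant included. The proof turns the effect of an arrival into the waiting time in a queue.

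A transaction also has an outcome, which leaks as well. In the marketing survey, a vendor who pays from the core and covers every loss cannot respond even to a unanimous vote. With the Shapley value and polylogarithmically many products, the vendor can choose nearly optimally, and we determine the exponent of the shortfall for three kinds of ballots. In the recommendation system with $m$ items, we show that $(c/4)\ln m$ users must know an item before its publication can be guaranteed, and that about this many suffice.

The closest earlier work is on releasing Shapley values privately. Watson et al. [20] release the value of a data point under a stability assumption. Wang et al. [18] release all values for one nearest-neighbor utility, and Fu et al. [6] survey the obstacles to more general results. Kang et al. [9] derive Shapley-type payments for users with given privacy levels. The sensitivity of the Shapley value to perturbations of the game is studied in [13, 21]. To our knowledge, none of this work bounds a person's privacy loss, or her effect on others, by her own share.

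## 2 Three Settings

### Payments in an Arbitrary Game

There is a pool of individuals, each of whom comes with a private record. A *population* is a finite set $S$ of individuals, and a game assigns it a worth $v(S)$, with $v(\emptyset)=0$. Write $\partial_jv(T)=v(T\cup\{j\})-v(T\setminus\{j\})$. The game is *$L$-bounded* if all these marginal contributions lie in $[0,L]$. Let $S_t$ contain each member of $S$ independently with probability $t$. By Owen's formula [16], the Shapley value of $i$ in the game restricted to $S$ is

$$\phi_i(S)=\int_0^1 E\,\partial_iv(S_t)\,dt. \tag{1}$$

A *scheme* is run by a trusted party. Given $S$, it announces a random outcome (in this subsection, none) and makes a random payment, of either sign, to each member. Fix $j\in S$, and consider the outcome together with the payments to $S\setminus j$. Let $P$ be their law when the population is $S$, and $Q$ their law when it is $S\setminus j$.

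Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln E_Q(dP/dQ)^\alpha$. Define $\rho(P,Q)$ as the least $\rho$ such that $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ are at most $\alpha\rho$ for all $\alpha>1$. The *privacy loss* of $j$ is $\rho_j(S)=\rho(P,Q)$.

This is concentrated differential privacy [2], taken per instance as in [19], against a coalition of everyone else as in [10]. It scales as the square of the usual parameter $\varepsilon$, so pricing it linearly corresponds to the quadratic costs of [4]. We use the following standard facts [2, 3].

- **(P1)** For Gaussians with covariance $\sigma^2I$ whose means differ by $D$, we have $\rho=\|D\|^2/(2\sigma^2)$.
- **(P2)** $\rho$ is subadditive over independent components, and does not increase under post-processing.
- **(P3)** The total variation distance is at most $\sqrt{\rho/2}$, and $\chi^2(P\|Q)\le e^{2\rho}-1$.
- **(P4)** $\rho\le\sup|\ln dP/dQ|$. If $\ln dP/dQ$ stays in an interval of length $r$, then $\rho\le r^2/8$.

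A scheme is *fair* if every member's expected payoff is her Shapley value. It is *covering*, at the rate $c>0$, if

$$c\,\rho_j(S)\le\phi_j(S)\qquad\text{for every population $S$ and every } j\in S.$$

Under a fair and covering scheme, a risk-neutral person who values her privacy at no more than $c$ per unit is made whole, whatever her record and whoever else takes part.

Our results on payments rest on the following inequality.

**Theorem 2.1** *Let $j\in S$, and suppose that $0\le\partial_jv(T)\le L$ for all $T\subseteq S$. Then*

$$\sum_{i\in S\setminus j}\big(\phi_i(S)-\phi_i(S\setminus j)\big)^2\le 2L\,\phi_j(S).$$

*The constant $2$ is best possible, even for $L$-bounded games.*

Nothing is assumed here about the contributions of the other players.

The proof uses two classical facts about a random walk $W_0=0,W_1,\dots$ with independent, identically distributed steps of mean $-a<0$ and finite variance $b$:

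$$\sum_{r=1}^K\frac{E\,W_r^+}{r}=E\max_{0\le r\le K}W_r\le\frac b{2a}. \tag{2}$$

The identity is due to Kac; see Spitzer [17]. The inequality is Kingman's bound on the mean waiting time in a queue [11].

Let $D_i=\phi_i(S)-\phi_i(S\setminus j)$, and let $g(T)=\partial_jv(T)$ for $T\subseteq S\setminus j$. We evaluate $g$ at the sample $(S\setminus j)_t$. Conditioning in (1) on whether $j$ is sampled gives $D_i=\int_0^1t\,E\,\partial_ig\,dt$.

Put $p=1-t$, and let $\eta_i$ indicate that $i$ is missing from the sample. Then $E[g\,(p-\eta_i)]=tp\,E\,\partial_ig$. For a unit vector $y$, set $Z_p=\sum_iy_i(p-\eta_i)$. We obtain

$$\langle y,D\rangle=\int_0^1E[gZ_p]\,\frac{dp}p,\qquad \phi_j(S)=\int_0^1E[g]\,dp. \tag{3}$$

Since $0\le g\le L$, for every $\lambda>0$ we have

$$\langle y,D\rangle-\lambda\phi_j(S)\le L\int_0^1E(Z_p-\lambda p)^+\,\frac{dp}p. \tag{4}$$

A convex function $f$ satisfies $f(r)\ge f(0)+r(f(1)-f(0))$ at every integer $r\ge0$. Its expectation therefore cannot fall when a Bernoulli variable is replaced by a Poisson variable with the same mean. We make this replacement for each $\eta_i$ in turn. It gives $E(Z_p-\lambda p)^+\le EX_p^+$, where

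$$X_p=\sum_iy_i\big(p-\Pi_i(p)\big)-\lambda p$$

and the $\Pi_i$ are independent Poisson processes of rate one.

Now $W_r=X_{r/K}$ is a random walk whose steps have mean $-\lambda/K$ and variance $1/K$. By (2),

$$\frac1K\sum_{r=1}^K\frac{EX_{r/K}^+}{r/K}\le\frac1{2\lambda}.$$

The left side is a Riemann sum for $EX_p^+/p$, which is continuous on $(0,1]$ and bounded by $2\|y\|_1$. So the integral in (4) is at most $1/(2\lambda)$. Thus $\|D\|\le\lambda\phi_j(S)+L/(2\lambda)$ for all $\lambda>0$, and optimizing $\lambda$ proves the inequality.

To see that it is sharp, fix $\lambda$ and take a set $N$ of $n\ge\lambda^2$ individuals, with $n$ even. For each $y\in\{\pm n^{-1/2}\}^N$ with $\sum y_i=0$, add an individual $j_y$ to the pool. For $T\subseteq N$, let $g_y(T)$ be the number

$$\frac{\sqrt n}4\Big(-\sum_{i\in N\setminus T}y_i-\lambda\frac{|N\setminus T|}n\Big)$$

clipped to $[0,1]$. For a set $J$ of the added individuals, define

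$$v(T\cup J)=L|T|/2+L\max_{j_y\in J}g_y(T),$$

where an empty maximum is zero. One member of $N$ changes $g_y$ by at most $1/2$, so this game is $L$-bounded.

Take $j=j_y$ and $S=N\cup\{j\}$. Here $Z_p=-\sum y_i\eta_i$, so $g_yZ_p\ge0$. Let $\Gamma$ be a standard normal variable, with density $f$. For fixed $p\in(0,1)$, as $n\to\infty$, the pair $(Z_p,g_y)$ converges in law to

$$\Big(\sqrt{p(1-p)}\,\Gamma,\ \mathbf 1\big[\Gamma>\lambda\sqrt{p/(1-p)}\big]\Big).$$

Apply bounded convergence and Fatou's lemma in (3), and substitute $x=\lambda\sqrt{p/(1-p)}$ in the integral for $\langle y,D\rangle$:

$$\limsup\phi_j(S)\le L\int_0^\infty\!\Pr[\Gamma>\lambda\sqrt p]\,dp=\frac L{2\lambda^2},\qquad
\liminf\langle y,D\rangle\ge L\int_0^\infty\!\frac{2\lambda^3f(x)}{(\lambda^2+x^2)^2}\,dx. \tag{5}$$

The last expression is $(1-o(1))L/\lambda$ as $\lambda\to\infty$, so the constant $2$ cannot be lowered. ∎

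We can now say exactly how precisely fair shares can be paid.

**Theorem 2.2** *(a) In every $L$-bounded game, paying each $i$ the amount $\phi_i(S)$ plus independent $N(0,cL)$ noise is fair and covering.*

*(b) For every $\epsilon>0$ there are an $L$-bounded game and a population on which the payments of every fair and covering scheme have average variance at least $(1-\epsilon)cL$.*

Part (b) allows noise that is correlated, non-Gaussian and dependent on the data. Since $\phi_j\le L$, the scheme in (a) also gives everyone the worst-case guarantee $\rho_j\le L/c$.

Part (a) follows from (P1) and Theorem 2.1, which give $\rho_j=\|D\|^2/(2cL)\le\phi_j/c$.

For (b), use the game just constructed. Let $\Sigma$ be the covariance of the payments on the population $N$; we may assume it is finite. When $j_y$ joins, the mean of these payments moves by $D$. The Cauchy–Schwarz inequality and (P3) give

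$$\langle y,D\rangle^2\le(e^{2\rho_j}-1)\,y^{\mathsf T}\Sigma y\le(e^{2\phi_j/c}-1)\,y^{\mathsf T}\Sigma y.$$

By symmetry, $\langle y,D\rangle$ and $\phi_j$ do not depend on $y$. The average of $yy^{\mathsf T}$ over all balanced $y$ is $(I-\mathbf 1\mathbf 1^{\mathsf T}/n)/(n-1)$, so the average of $y^{\mathsf T}\Sigma y$ is at most $\operatorname{tr}\Sigma/(n-1)$. Letting first $n$ and then $\lambda$ grow, (5) gives

$$\frac{\operatorname{tr}\Sigma}n\ge(1-o(1))\,\frac{L^2/\lambda^2}{e^{L/(c\lambda^2)}-1}=(1-o(1))\,cL.\qquad∎$$

The same calculation shows that our way of pricing privacy is the critical one. If the harm were $c\rho^\theta$ with $0<\theta<1$, the lower bound would grow as $\lambda^{2/\theta-2}$, and no finite variance would serve for all $L$-bounded games.

### Marketing Survey

A vendor must choose one of $k\ge2$ products after surveying at most $n$ consumers, where $n\ge 2$. The record of consumer $i$ gives her utility $u_i(x)\in[0,1]$ for each product $x$. We distinguish three kinds of ballots:

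- A *single vote* gives utility one to one product and zero to the others, as in [12].
- An *approval vote* gives each product utility zero or one.
- A *graded vote* is unrestricted.

Let $U_S(x)=\sum_{i\in S}u_i(x)$ and $w(S)=\max_xU_S(x)$. Following [12], the consumers $S$ together with the vendor are worth $2w(S)$, and without the vendor they are worth nothing. By (1), a consumer's Shapley value is

$$\phi_i(S)=\int_0^12t\,E\,\partial_iw(S_t)\,dt\le1.$$

A scheme now announces a product $X$, and a consumer's payoff is $u_i(X)$ plus her payment. Fairness and covering are required for consumers only. The *regret* of the scheme is the supremum of $w(S)-E\,U_S(X)$ over populations of size at most $n$. Under a fair scheme, the vendor bears this shortfall.

We first dispose of the core.

**Proposition 2.3** *With single votes, suppose that for every $S$ some core imputation gives each consumer $j$ at least $c\rho_j(S)$. Then the product has the same law whether $\lfloor n/2\rfloor$ consumers vote unanimously for one product or unanimously for another. The regret is at least $\lfloor n/2\rfloor/2$.*

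A core imputation gives $j$ at most $2\partial_jw(S)$, since otherwise the remaining players would secede. This is zero unless she votes for the unique winner. Start with the voters for the first product. Add those for the second one at a time, and then remove those for the first. At each step the voter who moves has $\rho_j=0$, so the law of the product never changes. It gives one of the two products probability at most $1/2$. ∎

The Shapley value does much better, by an amount that depends on the ballot.

**Theorem 2.4** *Let $c\ge1$ and $R=\sqrt c\,\ln(kn)$.*

*(a) There are fair and covering schemes, with payoffs of variance $4c$, whose regret is $O(k^4R^2)$ for single votes, $O(k^2R^2n^{2/5})$ for approval votes, and $O(k^2R^2n^{1/2})$ for graded votes.*

*(b) If $n$ is large and $k\ge10\lceil\ln n\rceil+2$, every covering scheme has regret $\Omega(n^{2/5}/\log n)$ for approval votes and $\Omega(n^{1/2}/\log^2n)$ for graded votes.*

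The bounds match up to logarithmic factors when $c$ is fixed and $k$ is polylogarithmic and as large as (b) requires.

Both parts come from a distance between populations. Join $S$ to $S\setminus j$ by an edge of length $\sqrt{\phi_j(S)}$. Let $d(S,S')$ be the infimum of the lengths of paths through populations of size at most $n$. Call $x$ *$W$-good* for $S$ if $w(S)-U_S(x)\le W$.

**Lemma 2.5** *(a) Suppose that for every $S$ some product is $W$-good for all $S'$ with $d(S,S')<R$. Then there is a fair and covering scheme with payoffs of variance $4c$ and regret at most $W+1$.*

*(b) Under any covering scheme, the laws of the product on $S$ and $S'$ are within total variation distance $d(S,S')/\sqrt{2c}$.*

Part (b) follows by applying (P2) and (P3) along a path.

For (a) we use the exponential mechanism [15] with a distance as its score, as in the inverse sensitivity method [1]. Let $s_S(x)$ be the distance from $S$ to the populations for which $x$ is not $W$-good, capped at $R$. Choose $X=x$ with probability proportional to $\exp(s_S(x)/\sqrt c)$.

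Some product has score $R$, and every product that is not $W$-good has score zero. So $X$ fails to be $W$-good with probability at most $ke^{-R/\sqrt c}=1/n$, and the regret is at most $W+1$. Removing $j$ changes each score by at most $\sqrt{\phi_j}$. By (P4), the announcement causes her a loss of at most $\phi_j/(2c)$.

Pay consumer $i$ the amount $\phi_i(S)-u_i(X)$ plus independent $N(0,4c)$ noise. What the others see is a function of their own records, of $X$, and of their noisy Shapley values, which are independent of $X$. Theorem 2.1 applies to $j$ with $L=2$. By (P1), these values add at most $4\phi_j/(8c)$ to her loss. The total is at most $\phi_j/c$. ∎

We now prove Theorem 2.4(a) by checking the hypothesis of the lemma. Fix $S$, and let $d(S,S')<R$. Vectors indexed by a population are extended by zero to the whole pool.

*Single votes.* Let $x$ be a winner in $S$, with $q$ votes. We claim that each of its voters has $\phi_i\ge1/k^2$. Adding voters for other products can only lower her marginal contributions, so we may assume that all $k$ products have $q$ votes. The vendor's Shapley value is $2\int_0^1Ew(S_t)\,dt$, and $Ew(S_t)\le\min(q,kqt)$. The $kq$ consumers therefore share at least

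$$2\int_0^{1/k}q(1-kt)\,dt=q/k.$$

They share it equally, which proves the claim.

By Theorem 2.1, $\|\phi(T)-\phi(T\setminus j)\|^2\le4\phi_j(T)+\phi_j(T)^2\le5\phi_j(T)$ on every edge. Hence $\|\phi(S)-\phi(S')\|^2\le5R^2$, and at most $5k^4R^2$ of the voters for $x$ are missing from $S'$. So $U_{S'}(x)\ge w(S)-5k^4R^2$. Exchanging the roles of $S$ and $S'$ gives $w(S)\ge w(S')-5k^4R^2$. Thus $x$ is $10k^4R^2$-good for $S'$.

*Approval and graded votes.* Here the supporters of the best product may be worth very little, so we look at the winners of large polls instead. Fix $0<p\le1/4$. A *poll* of $T$ is the sample $T_t$, with $t$ uniform on $[1-2p,1-p]$. Define

$$h_i(T)=E\,\partial_iw(T_t)\quad(i\in T),\qquad V(T)=E[w(T_t)/t].$$

Let $\eta_i$ again indicate that $i$ is missing. For any function $g$ of the poll with values in $[0,1]$,

$$\sum_i\Big(E\Big[g\,\frac{1-t-\eta_i}{1-t}\Big]\Big)^2\le\frac{E\,g}p. \tag{6}$$

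This is Bessel's inequality: the variables $(1-t-\eta_i)/(1-t)$ are orthogonal, and their second moments are at most $1/p$.

Consider the edge from $T$ to $T\setminus j$. Since $2t\ge1$ in a poll,

$$V(T)-V(T\setminus j)=h_j(T)\le\phi_j(T)/p.$$

As in the derivation of (3), the changes in the other coordinates of $h$ are the expectations in (6), with $g=\partial_jw$. Therefore

$$\|h(T)-h(T\setminus j)\|^2\le h_j(T)/p+h_j(T)^2\le2\phi_j(T)/p^2.$$

Summing along a path, we find

$$\|h(S)-h(S')\|\le\sqrt2\,R/p,\qquad w(S')\le V(S')\le V(S)+R^2/p. \tag{7}$$

Let $x$ be the product that most often wins a poll of $S$, with ties broken by a fixed rule. It wins with some probability $\mu\ge1/k$. Let $\Delta=\max_z|U_{S_t}(z)/t-U_S(z)|$. Each of the $k$ deviations has second moment at most $4pn$, so $E\Delta\le2\sqrt{kpn}$. We have $V(S)\le w(S)+E\Delta$. Also $w(S)-U_S(x)\le2\Delta$ whenever $x$ wins, so $w(S)-U_S(x)\le2kE\Delta$. Together these give

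$$V(S)-U_S(x)\le6k^{3/2}\sqrt{pn}. \tag{8}$$

Let $\mu_i$ be the probability that $x$ wins a poll of $S\setminus i$. Then $h_i(S)\ge\mu_iu_i(x)$. Applying (6) to the indicator that $x$ wins gives $\sum_i(\mu-\mu_i)^2\le1/p$. So all but at most $4k^2/p$ members of $S$ have $\mu_i\ge1/(2k)$.

Let $I$ be the set of such members who are missing from $S'$. By (7),

$$\sum_{i\in I}u_i(x)^2\le4k^2\sum_{i\in I}h_i(S)^2\le8k^2R^2/p^2. \tag{9}$$

From (7) and (8),

$$w(S')-U_{S'}(x)\le6k^{3/2}\sqrt{pn}+\frac{R^2+4k^2}p+\sum_{i\in I}u_i(x).$$

For approval votes the last sum equals the left side of (9), and we take $p=n^{-1/5}/4$. For graded votes it is at most $\sqrt{8n}\,kR/p$, and we take $p=1/4$. This proves part (a).

For part (b), we change the winner along a path of length $o(1)$. The idea is to hide the contest behind a crowd, so that the contestants lose almost every sample that is not nearly complete. Let $\ell=\lceil\ln n\rceil$, and let $C$ be a sufficiently large absolute constant.

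*The construction.* There are two contestants, $A$ and $B$, and $10\ell$ rival products. Any further products are worthless to everybody. For each rival $r$, the crowd contains two groups of $s=\lfloor n/(40\ell)\rfloor$ consumers. The first group approves $A$, $B$ and every rival except $r$. The second approves only $r$. In a sample, the crowd therefore favors $r$ over both contestants by $F_r$, the turnout of the second group minus that of the first. The $F_r$ are independent, and they vanish in the full population.

The other consumers are *fans*, who have positive utility for one contestant only. This utility is $\delta$ for a weak fan and $1$ for a strong fan. We use the parameters

$$\text{approval: } \delta=1,\ M=m=\lfloor n^{2/5}/\ell\rfloor;\qquad\text{graded: } M=\lfloor n/8\rfloor,\ m=\sqrt n/\ell^2,\ \delta=m/M.$$

In both cases $m=\delta M$, and we put

$$p=C\ell m^2/n,\qquad\tau=C\ell^3/n,\qquad G=\big\lceil C\ell\,(1+\sqrt{p\delta m})\big\rceil.$$

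For large $n$ we have $p=o(1)$ and $\ell\le G\le m$.

Start with the crowd, $M$ weak fans of $A$, and $G$ strong fans of $A$. Moving one person at a time:

1. Add $M$ weak fans of $B$.
2. Remove the strong fans of $A$, and add $G$ strong fans of $B$.
3. Remove the weak fans of $A$.

The population never exceeds $n$. At the start $A$ beats every other product by at least $m$, and at the end $B$ does.

*Every fan is worth little.* Consider a fan at any point of the path, and a sample of the others at rate $t\in[\tau,1-p]$. The other fans of her contestant contribute a sum of independent $[0,1]$ variables with mean at most $2tm$. By the Chernoff bound, this sum plus her own utility exceeds $z=12tm+6\ell+1$ with probability at most $n^{-4}$.

Each $F_r$ is a sum of independent symmetric variables in $\{-1,0,1\}$, and has variance $2st(1-t)$. By the choice of $\tau$ and $p$, this variance is at least a large constant times $z^2$. The Berry–Esseen theorem gives $\Pr[F_r\ge z]\ge1/3$. So some $F_r$ is at least $z$, except with probability $(2/3)^{10\ell}\le n^{-4}$.

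Her marginal contribution is thus zero except with probability $2n^{-4}$. Integrating against $2t\,dt$, every fan has

$$\phi_j\le\tau^2+2n^{-4}+2p\le3p.$$

*The weak fans who move are worth far less.* Consider a fan added in step 1, and a sample of the others at rate $t\ge1-p$. The lead of $A$ over $B$ has mean at least $G/2$ and variance at most $p(2\delta m+G)$. By Bernstein's inequality and the choice of $G$, this lead is below $1$ with probability at most $n^{-4}$. Hence

$$\phi_j\le\delta(\tau^2+3n^{-4})\le2\delta\tau^2.$$

Step 3 is symmetric.

The path therefore has length at most $2G\sqrt{3p}+2M\tau\sqrt{2\delta}$. For both choices of parameters, the first term is $O(\ell^{-1/2})$ and the second is $n^{-\Omega(1)}$. By Lemma 2.5(b), the laws of the product at the two ends are within $o(1)$ of each other. At one of the ends the regret is at least $(1/2-o(1))m$. ∎

### Recommendation Systems

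In the recommendation system of [12], individual $i$ knows a set $B_i$ of items out of $m$, and $v(S)=|\bigcup_{i\in S}B_i|$. If $n_a$ members of $S$ know item $a$, then Proposition 2.3 of [12] gives

$$\phi_j(S)=\sum_{a\in B_j}\frac1{n_a}.$$

The outcome is now a published list of items. Call a scheme *sound* if an item that nobody in the population knows is listed with probability at most $1/m$. Fairness again means that expected payments equal Shapley values, so the operator bears the cost of any item that goes unlisted.

**Proposition 2.6** *Fix $c>0$ and $0<\epsilon<1$, and let $m\to\infty$.*

*(a) There is a sound, fair and covering scheme that lists each item with $n_a\ge(1+\epsilon)(c/4)\ln m$ with probability $1-o(1)$. The variance of its payments depends only on $c$ and $\epsilon$.*

*(b) Suppose the population consists of at most $(1-\epsilon)(c/4)\ln m$ individuals, each of whom knows only item $a$. Then every sound and covering scheme lists $a$ with probability $o(1)$.*

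For (a), choose $\theta<1$ with $\theta(1+\epsilon)>1$, and put $\sigma^2=c/(2\theta)$. With independent noise, compute

$$Y_a=\sum_{r=1}^{n_a}r^{-1/2}+N(0,\sigma^2),$$

and list $a$ if $Y_a>\sigma\sqrt{2\ln m}$. (Adding noise after a concave transformation is also used in [5].) The Gaussian tail bound gives soundness. The mean of $Y_a$ is at least $2\sqrt{n_a}-2$, which for the items in question exceeds the threshold by an unbounded amount.

By (P1), the loss that $Y$ causes $j$ is exactly

$$\frac1{2\sigma^2}\sum_{a\in B_j}\frac1{n_a}=\frac{\theta\phi_j}c.$$

So the formula of [12] is itself, up to scale, the privacy loss of a Gaussian mechanism.

For each $a\in B_j$, the arrival of $j$ lowers the shares of the others by a total of at most $1/n_a$. Their values thus move by at most $\phi_j$ in the $\ell_1$ norm. Add independent Laplace noise of scale $c/(1-\theta)$ to the Shapley payments. By (P4), this adds at most $(1-\theta)\phi_j/c$ to her loss, and the scheme is covering.

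For (b), we use the following consequence of Hölder's inequality [2]. For all $\alpha,\kappa>1$,

$$D_\alpha(P\|P'')\le\frac{\kappa\alpha}{\kappa\alpha-1}\,D_{\frac{\kappa\alpha-1}{\kappa-1}}(P\|P')+D_{\kappa\alpha}(P'\|P'').$$

Optimizing $\kappa$ shows that $\sqrt\rho$ obeys the triangle inequality.

Let $P$ and $Q$ be the laws of the list on the given population, of size $s$, and on the empty one. The $r$-th individual to join has value $1/r$ on arrival. So

$$\rho(P,Q)\le\Big(\sum_{r\le s}(cr)^{-1/2}\Big)^2\le\frac{4s}c\le(1-\epsilon)\ln m.$$

Any event $H$ satisfies $P(H)\le\big(Q(H)\,e^{D_\alpha(P\|Q)}\big)^{1-1/\alpha}$, again by Hölder's inequality. Let $H$ be the event that $a$ is listed, and take $\alpha=1+\epsilon$. The quantity in parentheses is at most $m^{-\epsilon^2}$, so $P(H)=o(1)$. ∎

## 3 Discussion

The core and the Shapley value were offered in [12] as two readings of fair compensation. Privacy separates them. In the survey, the core pays nothing to the voters who bring a product from behind to a tie, and so it cannot pay for what the decision reveals about them. The Shapley value pays them enough.

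Several limits should be kept in mind. Our schemes need a trusted party, and their payments are correct only in expectation. We count the announced outcome and the payments as disclosures, but not later events such as sales. We make no claim that the survey schemes are computationally efficient. The collaborative filtering game of [12] allows negative contributions, so Theorem 2.2 does not apply to it.

The results on outcomes also need structure, unlike the result on payments. Suppose there are buyers, and informants for each of two outcomes $A$ and $B$. Let an outcome be worth $(\min\{\text{buyers},\text{its informants}\}-s/2)^+$, and let $v$ be the larger of the two worths. This game is $1$-bounded. Start with $s$ buyers and $2s$ informants for $A$, add $2s$ informants for $B$, and then remove those for $A$. An informant who moves contributes only to samples that have more than $s/2$ buyers, and fewer informants of the other kind than buyers. Her Shapley value is therefore $e^{-\Omega(s)}$. By the argument of Lemma 2.5(b), every covering scheme has regret $\Omega(s)$ for fixed $c$. It would be interesting to characterize the transactions in which fair shares can pay for a nearly optimal decision.

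## References

[1] H. Asi and J. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," *Proc. NeurIPS*, 2020.

[2] M. Bun and T. Steinke, "Concentrated differential privacy: simplifications, extensions, and lower bounds," *Proc. Theory of Cryptography Conf.*, 2016.

[3] M. Cesar and R. Rogers, "Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics," *Proc. Algorithmic Learning Theory*, 2021.

[4] R. Cummings, S. Ioannidis and K. Ligett, "Truthful linear regression," *Proc. COLT*, 2015.

[5] B. Finley et al., "Slowly scaling per-record differential privacy," manuscript, 2024.

[6] Y. Fu, T. Wang and V. Chandrasekaran, "Challenges in enabling private data valuation," arXiv:2603.00342, 2026.

[7] A. Ghorbani and J. Zou, "Data Shapley: equitable valuation of data for machine learning," *Proc. ICML*, 2019.

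[8] A. Ghosh and A. Roth, "Selling privacy at auction," *Proc. ACM Conf. on Electronic Commerce*, 2011.

[9] J. Kang, R. Pedarsani and K. Ramchandran, "The fair value of data under heterogeneous privacy constraints in federated learning," arXiv:2301.13336, 2023.

[10] M. Kearns, M. Pai, A. Roth and J. Ullman, "Mechanism design in large games: incentives and privacy," *Proc. ITCS*, 2014.

[11] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika, 49* (1962), 315–324.

[12] J. Kleinberg, C. H. Papadimitriou and P. Raghavan, "On the value of private information," *Proc. TARK*, 2001.

[13] S. Kumabe and Y. Yoshida, "Lipschitz continuous allocations for optimization games," *Proc. ICALP*, 2024.

[14] C. Li, D. Y. Li, G. Miklau and D. Suciu, "A theory of pricing private data," arXiv:1208.5258, 2012.

[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Proc. IEEE Symp. on Foundations of Computer Science*, 2007.

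[16] G. Owen, "Multilinear extensions of games," *Management Science, 18* (1972), 64–79.

[17] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc., 82* (1956), 323–339.

[18] J. T. Wang, Y. Zhu, Y.-X. Wang, R. Jia and P. Mittal, "Threshold KNN-Shapley: a linear-time and privacy-friendly approach to data valuation," arXiv:2308.15709, 2023.

[19] Y.-X. Wang, "Per-instance differential privacy," *J. Privacy and Confidentiality, 9* (2019).

[20] L. Watson, R. Andreeva, H.-T. Yang and R. Sarkar, "Differentially private Shapley values for data evaluation," arXiv:2206.00511, 2022.

[21] T. Yan, C. Kroer and A. Peysakhovich, "Evaluating and rewarding teamwork using cooperative game abstractions," arXiv:2006.09538, 2020.
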